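# The Speed of Divergence of Dykstra's and von Neumann's Algorithms

Claude

*Autonomous unpublished manuscript*

*Consider $N\ge2$ nonempty closed convex sets in a Hilbert space. We show that after any number of complete sweeps, Dykstra's algorithm and von Neumann's algorithm are equally far from their common starting point, up to a factor $70N$. For the divergent case we determine all possible orders of growth. The answer depends on $N$: for instance, the order $\sqrt n/(\log n)^\alpha$ occurs if and only if $\alpha>1/N$. Every possible order is realized by affine subspaces of $\ell_2$ and, if $N=2$, by sets in the plane.*

## 1. INTRODUCTION

Let $C_1,\dots,C_N$, $N\ge2$, be nonempty closed convex subsets of a real Hilbert space $X$, with projections $P_1,\dots,P_N$, and put $T:=P_N\cdots P_1$. Two classical methods visit these sets in cyclic order. The algorithm of von Neumann [14] iterates $T$. The algorithm of Dykstra [10, 6] adds a correction before each projection, and thereby finds the nearest point of the intersection when there is one.

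Bauschke and Borwein [3] studied both methods for two sets that need not meet. They proved that both tend to infinity exactly when the distance between the sets is not attained, and that the $n$th iterates are always $o(n)$. They also found that in the convergent case the two rates can be far apart: for a line and a disjoint disc, one is geometric and the other has order $1/n$ [3, Example 5.3]. Further differences are described in [4]. These findings suggest a question that does not seem to have been asked.

*When the two algorithms diverge, can one outrun the other, and which speeds are possible?*

The earlier work we know of concerns von Neumann's algorithm. By a theorem of Pazy [16], $(T^nx)$ is bounded if $T$ has a fixed point and tends to infinity otherwise. Bauschke [2] proved that $T^{n+1}x-T^nx\to0$, so that $T^nx=o(n)$ for every $N$; Kohlenbach [13] and Sipoş [18] made this asymptotic regularity quantitative. For affine sets, an estimate of Reich and Zalas [17] yields $T^nx=O(\sqrt n)$. The direction of divergence is studied in [5].

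We answer the question for arbitrary $N$. Let $u_n$ be the position of either algorithm after $n$ complete sweeps from the starting point $x$. First, the two values of $\|u_n-x\|$ differ at most by the factor $70N$, whatever the sets and whatever $n$. Second,
$$\sum_{n=1}^\infty\frac1n\left(\frac{\|u_n-x\|}{\sqrt n}\right)^{N}<\infty .$$
Third, apart from two monotonicity conditions, this is the only restriction on the order of growth. Thus each additional set makes new speeds of divergence possible. For $N\ge3$ our realizations of these speeds are infinite-dimensional.

Section 2 introduces a function $\rho$ that depends only on the ordered sets and the starting point. In Section 3 we show that both algorithms follow $\rho$. The restriction on $\rho$ is derived in Section 4. Section 5 contains the converse and the complete statement, Theorem 5.4. Examples are collected in Section 6.

We use Kolmogorov's criterion, $\langle y-P_iy,\,c-P_iy\rangle\le0$ for $c\in C_i$, throughout. The notation $\alpha_n\asymp\beta_n$ means that $\alpha_n/\beta_n$ lies between two positive constants for all large $n$. Complex inner products are written $(\cdot,\cdot)$ and are linear in the first argument, and $\mathrm i$ is the imaginary unit. Since the problem is invariant under translation, we may take $x=0$ when convenient.

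## 2. GEOMETRICAL PRELIMINARIES

Give $\mathbf X:=X^N$ its usual inner product and let $\mathbf C:=C_1\times\dots\times C_N$. For $\mathbf c=(c^1,\dots,c^N)\in\mathbf X$ put $c^0:=c^N$ and
$$(M\mathbf c)^i:=c^i-c^{i-1}\qquad(1\le i\le N).$$
Since $I-M$ is the cyclic shift, which is an isometry,
$$\langle M\mathbf c,\mathbf c\rangle=\tfrac12\|M\mathbf c\|^2. \tag{1}$$

Fix $x\in X$. For $t>0$ the map $y\mapsto P_N\big((x+tP_{N-1}\cdots P_1y)/(1+t)\big)$ is a strict contraction. Hence there is exactly one $\mathbf c_t\in\mathbf C$ with
$$c_t^i=P_ic_t^{i-1}\quad(1\le i<N),\qquad c_t^N=P_N\!\left(\frac{x+tc_t^{N-1}}{1+t}\right).$$
This is a cycle of projections pulled slightly towards $x$, a variant of Browder's approximating curve [8]. We define
$$w_t:=c_t^N,\qquad \rho(t):=\|w_t-x\|,\qquad D:=\Big(\sum_{i=1}^N d^2(x,C_i)\Big)^{1/2}.$$
For two sets, $\mathbf c_t$ is the pair $(a,b)\in C_1\times C_2$ that minimizes $\|b-x\|^2+t\|a-b\|^2$.

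**LEMMA 2.1.** (i) *For $t>0$ and $\mathbf c\in\mathbf C$,*
$$\langle M\mathbf c_t,\mathbf c_t-\mathbf c\rangle\le\frac1t\langle w_t-x,\,c^N-w_t\rangle\le-\frac{\rho(t)}t\big(\rho(t)-\|c^N-x\|\big).$$

(ii) *The function $\rho(t)$ is nondecreasing and $\rho(t)/t$ is nonincreasing. In particular, $\rho$ is continuous.*

(iii) *$\|M\mathbf c_t\|\le2D$ for all $t$, and $\rho(1)\le2D$.*

*Proof.* (i) Add Kolmogorov's criteria for the $N$ projections defining $\mathbf c_t$, the last one multiplied by $1+t$. This gives the first inequality, and the Cauchy–Schwarz inequality gives the second.

(ii) Apply (i) to $(t,\mathbf c_s)$ and to $(s,\mathbf c_t)$, and add. By (1),
$$\left(\frac{\rho(t)}t-\frac{\rho(s)}s\right)\big(\rho(t)-\rho(s)\big)\le0.$$
If $s<t$, either of the inequalities $\rho(t)<\rho(s)$ and $\rho(t)/t>\rho(s)/s$ would make this product positive.

(iii) Take $x=0$ and $\mathbf c=(P_10,\dots,P_N0)$, so that $\|\mathbf c\|=D$ and $\|c^N\|\le\min\{D,\rho(t)\}$. By (i) and (1),
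$$0\le\frac{\rho(t)}t\big(\rho(t)-\|c^N\|\big)\le D\|M\mathbf c_t\|-\tfrac12\|M\mathbf c_t\|^2\le\tfrac12D^2 .$$
Both assertions follow. ∎

## 3. COMPARISON OF THE TWO ALGORITHMS

In its $k$th sweep each algorithm produces a point $\mathbf x_k=(x_k^1,\dots,x_k^N)\in\mathbf C$. With $u_0:=x$, $u_k:=x_k^N$ and $x_k^0:=u_{k-1}$, the rules are
$$x_k^i:=P_ix_k^{i-1} \tag{vN}$$
and
$$q_0^i:=0,\qquad x_k^i:=P_i(x_k^{i-1}+q_{k-1}^i),\qquad q_k^i:=x_k^{i-1}+q_{k-1}^i-x_k^i. \tag{DA}$$
In both cases we define $\mathbf g_k\in\mathbf X$ by $g_k^i:=x_k^{i-1}-x_k^i$.

Bauschke and Borwein observed that the two algorithms satisfy estimates of the same form. The next lemma isolates all that we need of either algorithm. The summation by parts in its proof goes back to Boyle and Dykstra [6].

**LEMMA 3.1.** *For both algorithms and every $i$,*

(i) $\sum_{k=1}^n\langle g_k^i,\,x_k^i-c\rangle\ge0$ *for $c\in C_i$ and $n\ge1$;*

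(ii) $\sum_{k=m+1}^n\langle g_k^i,\,x_k^i-x_m^i\rangle\ge0$ *for $1\le m\le n$.*

*Proof.* For (vN), each term is nonnegative. For (DA), omit the index $i$. We have $g_k=q_k-q_{k-1}$ and $\langle q_k,x_k-c\rangle\ge0$ for $c\in C_i$. For $0\le m\le n$,
$$\sum_{k=m+1}^n\langle g_k,x_k-c\rangle=\langle q_n,x_n-c\rangle+\sum_{k=m}^{n-1}\langle q_k,x_k-x_{k+1}\rangle-\langle q_m,x_m-c\rangle,$$
where terms containing $q_0$ are read as zero. The subtracted term vanishes if $m=0$ or $c=x_m$, and the others are nonnegative. ∎

For any $\mathbf c\in\mathbf X$, expansion of a square gives
$$2\langle g_k^i+(M\mathbf c)^i,\,x_k^i-c^i\rangle=\|x_k^{i-1}-c^{i-1}\|^2-\|x_k^i-c^i\|^2-\|g_k^i+(M\mathbf c)^i\|^2. \tag{2}$$
Summing over the first $m$ sweeps, we obtain
$$\|u_m-c^N\|^2+\sum_{k=1}^m\|\mathbf g_k+M\mathbf c\|^2=\|x-c^N\|^2-2\sum_{k=1}^m\langle\mathbf g_k+M\mathbf c,\,\mathbf x_k-\mathbf c\rangle. \tag{3}$$
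Given $n$, we write $\bar{\mathbf x},\bar{\mathbf g},\bar u$ for the means of $\mathbf x_k,\mathbf g_k,u_k$ over $1\le k\le n$.

**LEMMA 3.2.** *For both algorithms and $1\le k,m\le n$,*

(i) $\|u_k-x\|\le\frac72\rho(n)$ *and* $\|u_k-u_m\|\le5\rho(n)$;

(ii) $\sum_{j=1}^n\|\mathbf g_j+M\mathbf c_n\|^2\le6\rho(n)^2$;

(iii) $\rho(n)\le2\|\bar u-x\|$.

*Proof.* Abbreviate $w:=w_n$ and $\rho:=\rho(n)$. Put $\mathbf c=\mathbf c_n$ in (3) and use Lemmas 3.1(i) and 2.1(i):
$$\|u_m-w\|^2+\sum_{k=1}^m\|\mathbf g_k+M\mathbf c_n\|^2\le\rho^2+\frac2n\sum_{k=1}^m\langle w-x,u_k-w\rangle .$$
Thus $R:=\max_{1\le k\le n}\|u_k-w\|$ satisfies $R^2\le\rho^2+2\rho R$, so $R\le\frac52\rho$. This gives (i) and (ii). For $m=n$ the right side equals $2\langle w-x,\bar u-x\rangle-\rho^2$. Since it is nonnegative, (iii) follows. ∎

Parts (i) and (iii) are analogues of the classical comparison between a contraction semigroup and its resolvent; see [7]. For a general semigroup the mean in (iii) cannot be replaced by the last point, since a rotation brings an orbit back to its start. We now show that the two algorithms cannot come back.

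**THEOREM 3.3.** *For both algorithms and every $n\ge1$,*
$$\frac{\rho(n)}{20N}\le\|u_n-x\|\le\frac72\,\rho(n).$$

*Proof.* Only the lower bound remains. Take $x=0$ and put
$$\varepsilon:=\|u_n\|\,\|\bar u\|,\qquad\mathbf h_k:=\mathbf g_k-\bar{\mathbf g},\qquad V:=\sum_{k=1}^n\|\mathbf h_k\|^2,\qquad\alpha_k:=\langle\bar{\mathbf g},\mathbf x_k-\bar{\mathbf x}\rangle .$$

*Step 1.* Apply (3) with $m=n$ and $\mathbf c=\bar{\mathbf x}$. Since $\sum_k(\mathbf x_k-\bar{\mathbf x})=0$ and $V\le\sum_k\|\mathbf g_k+M\bar{\mathbf x}\|^2$,
$$2\sum_{k=1}^n\langle\mathbf g_k,\mathbf x_k-\bar{\mathbf x}\rangle\le\|\bar u\|^2-\|u_n-\bar u\|^2-V\le2\varepsilon-V.$$
Lemma 3.1(i) now gives $n\langle\bar{\mathbf g},\mathbf c-\bar{\mathbf x}\rangle\le\varepsilon-V/2$ for every $\mathbf c\in\mathbf C$. Choosing $\mathbf c=\bar{\mathbf x}$ and $\mathbf c=\mathbf x_k$, we find
$$V\le2\varepsilon,\qquad\alpha_k\le\varepsilon/n. \tag{4}$$

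*Step 2.* Define $S$ on $\mathbf X$ by $(S\mathbf g)^i:=\sum_{j>i}g^j$. Its matrix has $N(N-1)/2$ entries equal to one and all others zero, so $\|S\|\le N/\sqrt2$. We have
$$x_k^i=u_k+(S\mathbf g_k)^i,\qquad\sum_{i=1}^Nh_k^i=u_{k-1}-u_k+\frac{u_n}n .$$
Therefore, for $1\le m<k\le n$,
$$\langle\mathbf g_k,\mathbf x_k-\mathbf x_m\rangle=\alpha_k-\alpha_m+\Big\langle u_{k-1}-u_k+\frac{u_n}n,\,u_k-u_m\Big\rangle+\langle\mathbf h_k,S(\mathbf h_k-\mathbf h_m)\rangle .$$
Note that $2\langle u_{k-1}-u_k,u_k-u_m\rangle\le\|u_{k-1}-u_m\|^2-\|u_k-u_m\|^2$. Summation over $k$ and Lemma 3.1(ii) yield
$$\tfrac12\|u_n-u_m\|^2\le\sum_{k=m+1}^n\Big[\alpha_k-\alpha_m+\frac{\|u_n\|\,\|u_k-u_m\|}n+\frac N{\sqrt2}\|\mathbf h_k\|\,\|\mathbf h_k-\mathbf h_m\|\Big]. \tag{5}$$

*Step 3.* We average (5) over $m=1,\dots,n$. By (4) and $\sum_k\alpha_k=0$,
$$\frac1n\sum_{m<k}(\alpha_k-\alpha_m)=\frac2n\sum_{k=1}^n(k-1)\alpha_k\le\varepsilon .$$
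Lemma 3.2 gives $\|u_k-u_m\|\le10\|\bar u\|$, so the terms containing $\|u_n\|$ contribute at most $5\varepsilon$. Finally,
$$\sum_{m<k}\|\mathbf h_k\|^2\le nV,\qquad\sum_{m<k}\|\mathbf h_k-\mathbf h_m\|^2=nV,$$
so the last terms contribute at most $NV/\sqrt2\le\sqrt2N\varepsilon$. By convexity,
$$\|\bar u\|^2-2\varepsilon\le\|u_n-\bar u\|^2\le\frac1n\sum_{m=1}^n\|u_n-u_m\|^2\le(12+2\sqrt2N)\varepsilon .$$
Since $N\ge2$, we get $\|\bar u\|\le10N\|u_n\|$. Lemma 3.2(iii) completes the proof. ∎

By Pazy's alternative, quoted in Section 1, $\rho$ is therefore bounded if $\operatorname{Fix}T\ne\varnothing$ and tends to infinity otherwise.

## 4. A RESTRICTION ON THE SPEED

For $N=2$ the operator $M$ is symmetric, and the inequalities of Lemma 2.1(i) telescope. For $N\ge3$ we add them with the weights of a fractional derivative. The next lemma supplies these weights. With a different exponent, it will also supply the examples of Section 5. The curve in its proof is one of the screw lines of von Neumann and Schoenberg [15].

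Let $Z$ be the complex space $L^2(0,\infty)$.

**LEMMA 4.1.** *Let $0<\beta\le1$, and let $0=\tau_0<\tau_1<\cdots$ be a bounded sequence, finite or infinite. There are $z_1,z_2,\ldots\in Z$ such that $\sum_kz_k$ converges and the numbers*
$$\gamma_{kj}:=\operatorname{Re}\big[e^{\mathrm i(1-\beta)\pi/2}(z_j,z_k)\big]$$
*satisfy*
$$\gamma_{kj}=0\ \ (j>k),\qquad\gamma_{kk}=(\tau_k-\tau_{k-1})^\beta,\qquad\gamma_{kj}\le0\ \ (j<k),\qquad\sum_{j\le k}\gamma_{kj}=\tau_k^\beta-\tau_{k-1}^\beta .$$

*Proof.* We first find $f_\tau\in Z$, $\tau\ge0$, with $f_0=0$ and
$$\operatorname{Re}\big[e^{\mathrm i(1-\beta)\pi/2}(f_\sigma,f_\tau)\big]=\tau^\beta-(\tau-\sigma)_+^\beta. \tag{6}$$
For $\beta=1$, take the indicator function of $[0,\tau]$. For $\beta<1$, take
$$f_\tau(r):=b\,(1-e^{-\mathrm i\tau r})\,r^{-(1+\beta)/2}$$
with a constant $b>0$. The formula $\int_0^\infty(1-e^{-\zeta r})r^{-1-\beta}dr=\Gamma(1-\beta)\zeta^\beta/\beta$, valid for $\operatorname{Re}\zeta\ge0$ with the principal branch, gives
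$$(f_\sigma,f_\tau)=\frac{b^2\Gamma(1-\beta)}\beta\Big[(\mathrm i\sigma)^\beta+(-\mathrm i\tau)^\beta-\big(\mathrm i(\sigma-\tau)\big)^\beta\Big].$$
The real part of $e^{\mathrm i(1-\beta)\pi/2}(\mathrm iy)^\beta$ is $0$ for $y\ge0$ and $|y|^\beta\sin\beta\pi$ for $y<0$. Hence (6) holds for a suitable $b$.

Put $z_k:=f_{\tau_k}-f_{\tau_{k-1}}$. By (6), $\sin(\beta\pi/2)\|f_\tau-f_\sigma\|^2=|\tau-\sigma|^\beta$, so $\sum_kz_k$ converges. Also by (6),
$$\gamma_{kj}=G_j(\tau_k)-G_j(\tau_{k-1}),\qquad G_j(\tau):=(\tau-\tau_{j-1})_+^\beta-(\tau-\tau_j)_+^\beta .$$
The function $G_j$ vanishes on $[0,\tau_{j-1}]$ and is nonincreasing on $[\tau_j,\infty)$, and $\sum_{j\le k}G_j(\tau)=\tau^\beta$ for $\tau\le\tau_k$. The four properties follow. ∎

The next lemma replaces Pythagoras' theorem. Substitutes of a similar kind are used for nonsymmetric Galerkin methods; see Feischl [11] and Gantumur [12]. Here the hypotheses are one-sided inequalities instead of orthogonality relations, so the signs of the $\gamma_{kj}$ matter.

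**LEMMA 4.2.** *Suppose $\mathbf v_0,\dots,\mathbf v_J\in\mathbf X$ and $s_1,\dots,s_J>0$ satisfy*
$$\langle M\mathbf v_k,\mathbf v_k-\mathbf v_j\rangle\le-s_k^2\qquad(0\le j<k\le J).$$
*Then $\sum_{k=1}^Js_k^N\le(\sqrt2\,\|\mathbf v_0\|)^N$.*

*Proof. Case 1: $N=2$.* Here $M$ is symmetric and positive semidefinite, so
$$\langle M\mathbf v_k,\mathbf v_k\rangle-\langle M\mathbf v_{k-1},\mathbf v_{k-1}\rangle\le2\langle M\mathbf v_k,\mathbf v_k-\mathbf v_{k-1}\rangle\le-2s_k^2 .$$
Sum over $k$ and use $\|M\|\le2$.

*Case 2: $N\ge3$.* Apply Lemma 4.1 with $\beta:=1-2/N$ and $\tau_k:=s_1^N+\dots+s_k^N$. We claim that
$$\sum_{j,k=1}^J\gamma_{kj}\langle M\mathbf v_k,\mathbf v_j\rangle\ge0. \tag{7}$$
On the complexification of $\mathbf X$, the operator $M$ is normal and its spectrum is contained in $\{1-e^{2\pi\mathrm il/N}:0\le l<N\}$. Its numerical range therefore lies in the closed convex sector $|\arg\zeta|\le\pi/2-\pi/N$. With $F(r):=\sum_{k=1}^J\overline{z_k(r)}\,\mathbf v_k$, the number
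$$\int_0^\infty\big(MF(r),F(r)\big)\,dr=\sum_{j,k=1}^J(z_j,z_k)\langle M\mathbf v_k,\mathbf v_j\rangle$$
lies in the same sector. After multiplication by $e^{\mathrm i\pi/N}=e^{\mathrm i(1-\beta)\pi/2}$ it has nonnegative real part. This is (7).

Put $r_k:=\tau_k^\beta-\tau_{k-1}^\beta$. Then $r_k+\sum_{1\le j<k}|\gamma_{kj}|=\gamma_{kk}=s_k^{N-2}$ and
$$\sum_{j=1}^J\gamma_{kj}\mathbf v_j=\sum_{1\le j<k}|\gamma_{kj}|(\mathbf v_k-\mathbf v_j)+r_k(\mathbf v_k-\mathbf v_0)+r_k\mathbf v_0 .$$
The hypothesis for $j=0$, together with (1), gives $\|M\mathbf v_k\|\le2\|\mathbf v_0\|$. Thus (7) implies
$$0\le\sum_{k=1}^J\big(-s_k^N+2r_k\|\mathbf v_0\|^2\big)=-\tau_J+2\tau_J^\beta\|\mathbf v_0\|^2 .$$
Hence $\tau_J^{2/N}\le2\|\mathbf v_0\|^2$. ∎

**THEOREM 4.3.** *We have*
$$\sum_{n=1}^\infty\frac{\rho(n)^N}{n^{1+N/2}}\le(7D)^N .$$
*In particular, $\rho(n)=o(\sqrt n)$.*

*Proof.* Take $x=0$. If $D=0$, then $\rho(n)=0$ for all $n$ by Lemma 2.1, so assume $D>0$. For each $k\ge1$ with $2^kD<\sup\rho$, Lemma 2.1 provides $t_k\ge1$ with $\rho(t_k)=2^kD$. Put $\mathbf v_0:=(P_10,\dots,P_N0)$ and $\mathbf v_k:=\mathbf c_{t_k}$.

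For $j<k$ we have $\|v_j^N\|\le\rho(t_k)/2$. By Lemma 2.1(i), every finite initial segment of this sequence satisfies the hypothesis of Lemma 4.2 with $s_k^2=(2^kD)^2/(2t_k)$. Consequently,
$$\sum_k(2^kD)^N\,t_k^{-N/2}\le(2D)^N .$$
Since $\rho$ is nondecreasing,
$$\rho(n)^N\le(2D)^N+\sum_{k:\,t_k\le n}(2^{k+1}D)^N .$$
Moreover, $\sum_{n\ge t}n^{-1-N/2}\le2t^{-N/2}$ for $t\ge1$. The series in the theorem is thus at most $2(1+2^N)(2D)^N\le(7D)^N$. Its tail from $n$ onwards is at least $(2/N)\rho(n)^Nn^{-N/2}$, which gives the last assertion. ∎

In the divergent case, the iterates inside a sweep also follow $\rho$.

**COROLLARY 4.4.** *If $\operatorname{Fix}T=\varnothing$, then $\|x_n^i\|\asymp\rho(n)$ for both algorithms and every $i$.*

*Proof.* Take $x=0$ and write $\rho=\rho(n)$, which tends to infinity. Note that $\rho\le\rho(n+1)\le2\rho$. Lemmas 3.2(ii) and 2.1(iii) give $\mathbf g_n=O(\rho)$, and hence $x_n^i=O(\rho)$. With Theorem 4.3 they also give $\bar{\mathbf g}=O(1)$. Therefore $\bar x^j-\bar u=O(1)$ for all $j$, and $M\bar{\mathbf x}=O(1)$.

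Sum (2), with $\mathbf c=\bar{\mathbf x}$, over the first $n$ sweeps and the first $i$ steps of the next one. By Lemma 3.1(i) and $\sum_{k\le n}(\mathbf x_k-\bar{\mathbf x})=0$,
$$\|x_{n+1}^i-\bar x^i\|^2+\sum_{j\le i}\|g_{n+1}^j+(M\bar{\mathbf x})^j\|^2\le\|\bar u\|^2-2\sum_{j\le i}\langle(M\bar{\mathbf x})^j,x_{n+1}^j-\bar x^j\rangle .$$
The right side is $\|\bar x^i\|^2+O(\rho)$. Expanding the first square, we conclude that
$$\|u_n-x_{n+1}^i\|^2=\Big\|\sum_{j\le i}g_{n+1}^j\Big\|^2=O\big(\rho\,(1+\|x_{n+1}^i\|)\big).$$
If $x_{n+1}^i=o(\rho)$ along a subsequence, then $u_n=o(\rho)$ along it, contrary to Theorem 3.3. ∎

## 5. THE MAIN RESULT

Call a sequence $(\varphi(n))_{n\ge1}$ of positive numbers *$N$-admissible* if it is nondecreasing and unbounded, $\varphi(n)/n$ is nonincreasing, and
$$\sum_{n=1}^\infty\frac{\varphi(n)^N}{n^{1+N/2}}<\infty .$$
We have shown that $(\rho(n))$ is $N$-admissible when $\operatorname{Fix}T=\varnothing$. For the converse we begin with a discretization familiar from interpolation theory [9].

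**LEMMA 5.1.** *Let $\varphi$ be $N$-admissible. There are integers $n_k$ with $n_1=1$ and $n_{k+1}\ge4n_k$ such that, with $\varphi_k:=\varphi(n_k)$ and $s_k:=\varphi_k/\sqrt{n_k}$, we have $\sum_ks_k^N<\infty$ and, for all $n\ge1$,*
$$\tfrac14\varphi(n)\le\sup_k\varphi_k\min\{1,n/n_k\}\le\sum_k\varphi_k\min\{1,n/n_k\}\le4\varphi(n).$$

*Proof.* As in Theorem 4.3, $\varphi(n)=o(\sqrt n)$. So we may define $n_{k+1}$ as the least $n>n_k$ with
$$\varphi(n)\ge2\varphi_k\qquad\text{and}\qquad\varphi(n)/n\le\varphi_k/(2n_k).$$
Then $n_{k+1}\ge4n_k$. The disjoint blocks $n_k\le n<2n_k$ contribute at least $2^{-1-N/2}s_k^N$ to the series defining admissibility, so $\sum s_k^N<\infty$. The upper estimate follows from
$$\sum_{n_k\le n}\varphi_k\le2\varphi(n),\qquad\sum_{n_k>n}\varphi_k/n_k\le2\varphi(n)/n .$$

For the lower estimate, let $n_k\le n\le m:=n_{k+1}-1$. One of the two defining conditions fails at $m$. If it is the first, then $\varphi(n)<2\varphi_k$. If it is the second, then
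$$\varphi(n)/n\le\varphi_k/n_k<2\varphi(m)/m\le4\varphi_{k+1}/n_{k+1}.\qquad∎$$

Our sets will be rotated copies of a single affine subspace. Put
$$\sigma:=\sin\frac\pi N,\qquad\mu:=1-e^{-2\pi\mathrm i/N}=2\sigma e^{\mathrm i(\pi/2-\pi/N)} .$$
We regard a complex Hilbert space as a real one with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$.

**LEMMA 5.2.** *Let $H$ be a real and $Y$ a complex Hilbert space. Let $\Lambda:H\to Y$ be real-linear with $\|\Lambda\|\le1$, and let $f\in Y$. Define*
$$\xi(0):=0,\qquad\xi(m+1):=\xi(m)+\Lambda^*\big[\mu\,(f-\Lambda\xi(m))\big]. \tag{8}$$
*Then there are $N$ closed affine subspaces of $H\times Y$ and a point $x$ with $\|T^nx-x\|=\|\xi(Nn)\|$ for all $n$.*

*Proof.* The map $W\xi:=\big((I-\Lambda^*\Lambda)^{1/2}\xi,\Lambda\xi\big)$ is a linear isometry. Put
$$x:=(0,-f),\qquad C:=x+W(H),\qquad U(\xi,y):=(\xi,e^{2\pi\mathrm i/N}y),\qquad C_j:=U^jC .$$
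Then $P_j=U^jP_CU^{-j}$ and $U^N=I$, so $T=(P_CU^{-1})^N$. Furthermore, $P_Cp=x+WW^*(p-x)$ and
$$U^{-1}(x+W\xi)=x+W\xi+\big(0,\mu(f-\Lambda\xi)\big).$$
Hence $P_CU^{-1}$ maps $x+W\xi(m)$ to $x+W\xi(m+1)$. ∎

**THEOREM 5.3.** *For every $N$-admissible $\varphi$ there are $N$ closed affine subspaces of $\ell_2$ and a point $x$ such that $\|T^nx-x\|\asymp\varphi(n)$.*

*Proof.* Take $n_k,\varphi_k,s_k$ from Lemma 5.1. Apply Lemma 4.1 with $\tau_k:=s_1^N+\dots+s_k^N$, this time for $\beta:=2/N$. Then
$$\langle\mu z_j,z_k\rangle=2\sigma\gamma_{kj},\qquad\gamma_{kk}=s_k^2=\sigma\|z_k\|^2 .$$
Let $(e_k)$ be the standard basis of $H:=\ell_2$, and put
$$Y:=Z,\qquad\eta:=\sqrt{\sigma/2},\qquad\Lambda e_k:=\frac\eta{\varphi_k}z_k,\qquad f:=\sum_kz_k .$$
Since $\sum_k\|\Lambda e_k\|^2=\frac12\sum_k1/n_k<1$, Lemma 5.2 applies. The space $H\times Y$ is isometric to $\ell_2$.

Define $y_k(m)$ by $\langle\xi(m),e_k\rangle=\varphi_k(1-y_k(m))/\eta$. Then $f-\Lambda\xi(m)=\sum_jy_j(m)z_j$, and (8) becomes
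$$y_k(0)=1,\qquad y_k(m+1)=(1-\lambda_k)\,y_k(m)+\lambda_k\sum_{j<k}p_{kj}\,y_j(m), \tag{9}$$
where $\lambda_k:=\sigma^2/n_k\in(0,1]$ and $p_{kj}:=-\gamma_{kj}/\gamma_{kk}$. By Lemma 4.1, $p_{kj}\ge0$ and $\sum_{j<k}p_{kj}\le1$. Induction on $m$ shows that $y_k(m)$ lies in $[0,1]$ and is nonincreasing in $m$.

*Upper estimate.* By (9), $1-y_k(m)\le\min\{1,m\lambda_k\}$. Therefore
$$\|T^nx-x\|\le\frac1\eta\sum_k\varphi_k\min\{1,Nn/n_k\}\le\frac{4N}\eta\,\varphi(n).$$

*Lower estimate.* Let $E_k:=\sum_{m\ge0}y_k(m)$. Summing (9) over $m$ gives $E_k\le1/\lambda_k+\sum_{j<k}p_{kj}E_j$. By induction on $k$, and since $\sigma\ge2/N$,
$$E_k\le\sum_{j\le k}\frac1{\lambda_j}\le\frac{4n_k}{3\sigma^2}\le\frac{N^2n_k}3 .$$
Monotonicity implies $y_k(N^2n_k)\le\frac13$, so $\|T^{Nn_k}x-x\|\ge2\varphi_k/(3\eta)$. By Lemma 2.1(ii) and Theorem 3.3,
$$\rho(n_k)\ge\frac{\rho(Nn_k)}N\ge\frac{\varphi_k}{6N\eta}.$$
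Lemma 2.1(ii) also gives $\rho(n)\ge\rho(n_k)\min\{1,n/n_k\}$ for all $n$ and $k$. Hence $\rho(n)\ge\varphi(n)/(24N\eta)$ by Lemma 5.1. A second application of Theorem 3.3 finishes the proof. ∎

We can now state the full answer to our question.

**THEOREM 5.4.** *Let $C_1,\dots,C_N$, $N\ge2$, be nonempty closed convex subsets of a real Hilbert space, and let $T=P_N\cdots P_1$. Let $u_n^{\rm D}$ and $u_n^{\rm vN}=T^nx$ be the positions of the algorithms* (DA) *and* (vN) *after $n$ complete sweeps from the same point $x$.*

(i) *For every $n\ge1$,*
$$\frac1{70N}\|u_n^{\rm vN}-x\|\le\|u_n^{\rm D}-x\|\le70N\,\|u_n^{\rm vN}-x\| .$$

(ii) *For both algorithms, $u_n/\sqrt n\to0$ and*
$$\left(\sum_{n=1}^\infty\frac{\|u_n-x\|^N}{n^{1+N/2}}\right)^{1/N}\le25\left(\sum_{i=1}^Nd^2(x,C_i)\right)^{1/2}.$$

(iii) *If $\operatorname{Fix}T\ne\varnothing$, both sequences $(u_n)$ are bounded. If $\operatorname{Fix}T=\varnothing$, there is an $N$-admissible $\varphi$ such that*
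$$\|x_n^i\|\asymp\varphi(n)\quad\text{for both algorithms, all starting points and all }i. \tag{10}$$

(iv) *Conversely, for every $N$-admissible $\varphi$ there are $N$ closed affine subspaces of $\ell_2$ for which* (10) *holds.*

*Proof.* Parts (i) and (ii) follow from Theorems 3.3 and 4.3. Since $T$ is nonexpansive, any two of its orbits stay a bounded distance apart. So by Theorem 3.3, $\rho$ is bounded if $\operatorname{Fix}T\neq\varnothing$, and otherwise its order of growth does not depend on $x$. Part (iii) now follows from Lemma 2.1(ii), Theorem 4.3 and Corollary 4.4, with $\varphi(n)=\rho(n)$. Part (iv) follows from Theorem 5.3 and (iii). ∎

**COROLLARY 5.5.** *Let $N\ge2$ and $\alpha\in\mathbb R$. There exist $N$ nonempty closed convex sets in some Hilbert space with*
$$\|u_n\|\asymp\frac{\sqrt n}{(\log n)^\alpha},$$
*for one or equivalently both algorithms, if and only if $\alpha>1/N$.*

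*Proof.* The series $\sum n^{-1}(\log n)^{-N\alpha}$ converges exactly when $\alpha>1/N$. In that case $\sqrt n/(\log(n+e^{2\alpha}))^\alpha$ is $N$-admissible. ∎

*Remarks 5.6.*

- Every $N$-admissible sequence is $(N+1)$-admissible, and by Corollary 5.5 the converse fails for each $N$. For example, $\sqrt{n/\log n}$ is a speed of divergence for three sets but never for two.

- For affine sets, $T^{n+1}x-T^nx$ is the orbit of $Tx-x$ under cyclic projections onto the parallel subspaces $L_i$, and $Tx-x\in\sum_iL_i^\perp$. Reich and Zalas [17] showed that such orbits are $O(n^{-1/2})$, which gives $T^nx=O(\sqrt n)$. Theorem 5.4 replaces this growth bound by an exact condition, valid for all closed convex sets and for both algorithms.

- For two sets, the inequalities in the proof of [3, Lemma 3.1(iv)] and their analogues for (vN) give $\sum\|u_{n+1}-u_n\|^2<\infty$. By Hardy's inequality, this already implies the convergence of the series in (ii) for $N=2$. That argument cannot extend to three sets. For the three affine subspaces with speed $\sqrt{n/\log n}$, Hardy's inequality forces $\sum\|T^{n+1}x-T^nx\|^2=\infty$ for every $x$. Thus no real function $\Phi$ that is bounded below satisfies $\Phi(Ty)\le\Phi(y)-\|Ty-y\|^2$ along even one orbit. A different obstruction to variational descriptions of three or more projections was found in [1].

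- The parallel Dykstra method and the method of weighted projections in [3, Theorems 6.1 and 6.4] are two-set algorithms in a product space. When they diverge, they therefore share a $2$-admissible speed, however many sets are involved. The faster speeds in Corollary 5.5 are out of their reach.

## 6. FURTHER REMARKS AND EXAMPLES

For two sets, the plane already exhibits every speed.

**EXAMPLE 6.1.** Let $\varphi$ be $2$-admissible. With the notation of Lemma 5.1, put $\psi(t):=\sum_k\varphi_k\min\{1,t/n_k\}$. This is a concave increasing bijection of $[0,\infty)$, linear on $[0,1]$, with $\psi(n)\asymp\varphi(n)$.

Define $G(\psi(t)):=\psi(t)/t$ for $t>0$, and $G(s):=\psi(1)$ for $s\le0$. Then $G$ is positive, continuous and nonincreasing, and
$$\int_{\psi(1)}^\infty G(s)\,ds=\int_1^\infty\frac{\psi(t)\psi'(t)}t\,dt\le\int_1^\infty\frac{\psi(t)^2}{t^2}\,dt<\infty .$$
Let $C_1$ be the epigraph of the convex function $F(s):=1+\int_s^\infty G$, let $C_2:=\mathbb R\times\{0\}$, and let $x:=0$.

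The points $c_t^1=(s,F(s))$ and $c_t^2=(r,0)$ satisfy $s-r=F(s)G(s)$ and $r=ts/(1+t)$. Thus $s=(1+t)F(s)G(s)>0$, which means that $s=\psi\big((1+t)F(s)\big)$. Since $1\le F(s)\le F(0)$, we get $\rho(n)\asymp\varphi(n)$, and (10) holds.

The common order of growth in Theorem 5.4 cannot be strengthened to asymptotic equality. This is visible in the first example of [3, Section 2].

**EXAMPLE 6.2.** Let $C_1:=\{(s,y):s>0,\ y\ge1/s\}$, $C_2:=\mathbb R\times\{0\}$ and $x:=0$. For both algorithms, $x_n^1$ and $u_n=(s_n,0)$ have the same first coordinate. For (vN) we have $s_n-s_{n-1}=s_n^{-3}$.

For (DA) we have $q_n^1=-(s_n,h_n)$, where $h_n$ is the sum of the second coordinates of $x_1^1,\dots,x_n^1$. This vector is a nonzero normal to $C_1$ at $x_n^1$. Hence $x_n^1=(s_n,1/s_n)$ and $h_n=s_n^3$, so that $s_n^3-s_{n-1}^3=1/s_n$.

In both cases $s_n\to\infty$ and $s_n/s_{n-1}\to1$. It follows that $s_n^4-s_{n-1}^4$ tends to $4$ for (vN) and to $4/3$ for (DA). Therefore
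$$\|u_n^{\rm vN}\|/\|u_n^{\rm D}\|\to3^{1/4}.$$

The lower constant in Theorem 3.3 has the right order in $N$.

**EXAMPLE 6.3.** Let $N\ge3$ and let $l$ be a large integer. In Lemma 5.2 take $H=Y=\mathbb C$, $\Lambda\xi=\lambda\xi$ and $f=\lambda$, where $\lambda^2=\pi/(Nl\sin(2\pi/N))$. This gives $N$ affine planes in $\mathbb R^4$, and $\xi(m)=1-(1-\lambda^2\mu)^m$. As $l\to\infty$,
$$\|T^lx-x\|\to1+e^{-\pi\tan(\pi/N)}>1,\qquad\|T^{2l}x-x\|\to1-e^{-2\pi\tan(\pi/N)}<\frac{33}N .$$
For large $l$ we thus have $\rho(2l)\ge\rho(l)\ge2/7$, and hence $\|T^{2l}x-x\|\le116\,\rho(2l)/N$.

The two algorithms coincide on affine sets, so Example 6.3 does not decide whether the factor in Theorem 5.4(i) must grow with $N$. We also do not know which speeds occur for $N\ge3$ sets in a space of fixed finite dimension.

## REFERENCES

1. J.-B. Baillon, P. L. Combettes, and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, *J. Funct. Anal.* **262** (2012), 400–408.
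2. H. H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, *Proc. Amer. Math. Soc.* **131** (2003), 141–146.
3. H. H. Bauschke and J. M. Borwein, Dykstra's alternating projection algorithm for two sets, *J. Approx. Theory* **79** (1994), 418–443.
4. H. H. Bauschke, R. S. Burachik, D. B. Herman, and C. Y. Kaya, On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections, arXiv:2001.06747.
5. H. H. Bauschke, G. R. Douglas, and W. M. Moursi, On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings, arXiv:1505.04129.
6. J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, *in* "Advances in Order Restricted Statistical Inference," Lecture Notes in Statistics, Vol. 37, pp. 28–47, Springer-Verlag, 1986.
7. D. Brézis, Classes d'interpolation associées à un opérateur monotone, *C. R. Acad. Sci. Paris Sér. A* **276** (1973), 1553–1556.
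8. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.* **24** (1967), 82–90.
9. Yu. A. Brudnyi and N. Ya. Krugljak, "Interpolation Functors and Interpolation Spaces," Vol. I, North-Holland, Amsterdam, 1991.
10. R. L. Dykstra, An algorithm for restricted least squares regression, *J. Amer. Statist. Assoc.* **78** (1983), 837–842.
11. M. Feischl, Inf-sup stability implies quasi-orthogonality, arXiv:2008.12198.
12. T. Gantumur, Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods, arXiv:2609.16265.
13. U. Kohlenbach, A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space, *Found. Comput. Math.* **19** (2019), 83–99.
14. J. von Neumann, "Functional Operators," Vol. II, Princeton Univ. Press, Princeton, 1950.
15. J. von Neumann and I. J. Schoenberg, Fourier integrals and metric geometry, *Trans. Amer. Math. Soc.* **50** (1941), 226–251.
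16. A. Pazy, Asymptotic behavior of contractions in Hilbert space, *Israel J. Math.* **9** (1971), 235–240.
17. S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.
18. A. Sipoş, Quantitative inconsistent feasibility for averaged mappings, arXiv:2001.01513.
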